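# Feedforward Sharpness is Paid For in Reverse: An Uncertainty Principle for Graphs with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalised minimax fidelity $F(G)$ measures how sharply a feedforward computational graph delivers its worst-served input to its output. Recent work bounds it by the backward mixing time and deduces the tradeoff $F(G)\le\frac83T_{fwd}(G)$ for symmetric graphs, those isomorphic to their reversal $\tilde G$. We show that reversal imposes a second limit, which holds however slowly the graph mixes. For every $n$-node feedforward graph with self-loops, a unique source and sink, and weights within a factor $\kappa$ of one another,
$$F(G)\cdot F(\tilde G)=O(\kappa n).$$
This is tight: for every integer $1\le k\le\log_8(n/\kappa)$, we construct such a graph with $F(G)=\Theta(\sqrt{\kappa nk})$ and $F(\tilde G)=\Theta(\sqrt{\kappa n/k})$. It also settles the symmetric tradeoff up to absolute constants. Among symmetric graphs of this kind with mixing time at most $T\ge16$, the optimal fidelity is $\Theta(\min\{T,\sqrt{\kappa n},n\})$. In the uniform setting, the line graph is therefore within a constant factor of the sharpest symmetric graph, although non-symmetric graphs can beat it by an unbounded factor.

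## 1. Introduction

A causal sequence model passes information along a feedforward graph, and the choice of graph limits what its output can recover. Vitvitskyi et al. (2025) proposed comparing such graphs by their *mixing time* and their *normalised minimax fidelity*. The fully-connected graph has fidelity $1$, while the line graph reaches about $\sqrt{n/\pi}$ at the price of linear mixing time.

Tjandra et al. (2026) connected the two metrics by reversing the graph. They proved $F(G)\le\frac83T_{bwd}(G)$ and observed that many attentional masks are symmetric, in which case $F(G)\le\frac83T_{fwd}(G)$. Their tightness example has constant fidelity and constant mixing time. This leaves open how much fidelity a symmetric graph can actually gain by mixing more slowly.

In this paper, we answer that question by proving that the fidelities of a graph and of its reversal constrain **each other**. Throughout, graphs have self-loops, a unique source and sink, and weights within a factor $\kappa$ of one another. Our contributions are as follows:

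- **An Uncertainty Principle.** If $\phi_v$ and $\tilde\phi_v$ are the maximal fidelities of node $v$ in $G$ and $\tilde G$, then $\sum_v(\phi_v\tilde\phi_v)^{1/2}=O(\sqrt{\kappa n})$. Hence $F(G)F(\tilde G)=O(\kappa n)$ (Theorem 5.1).
- **Matching Examples.** The bound is attained with $F(G)/F(\tilde G)$ of any order between $1$ and $\log(n/\kappa)$, provided $n\ge8\kappa$ (Theorem 5.2). In particular, neither factor is $O(\sqrt{\kappa n})$ on its own.
- **The Optimal Tradeoff for Symmetric Graphs.** With mixing time at most $T\ge16$, their best fidelity is $\Theta(\min\{T,\sqrt{\kappa n},n\})$ (Theorem 6.1). For uniform symmetric graphs, the linear tradeoff thus has the right order until $T$ is about $\sqrt n$, and is flat afterwards.
- **Symmetric Masks with Non-Symmetric Weights.** If only the edge set is symmetric, we still have $F(G)=O(\sqrt{\kappa n}\log2\kappa)$ (Theorem 6.3).

## 2. Related Work

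The two metrics are due to Vitvitskyi et al. (2025), and Sáez de Ocáriz Borde (2025) applied them to multi-head attention. Our constructions use complete bipartite layers, a motif that Vitvitskyi et al. found with FunSearch. The closest work is that of Tjandra et al. (2026), whose duality between fidelity and the reversed walk is our starting point. To our knowledge, their bound $F\le\min\{\frac83T_{bwd},n\}$ is the best published one, for symmetric graphs as well. It allows $F(G)F(\tilde G)$ to be of order $n^2$ in uniform graphs.

For random walks on undirected graphs, Norris, Peres and Zhai (2014) proved $\sum_y\sup_tp^t(x,y)=O(\log n)$. Their proof uses reversibility, which our walks lack. We borrow a different idea from their paper: condition on the loop-erased path, so that the elapsed time becomes a sum of independent waiting times. We control this sum with an inequality of Bobkov, Marsiglietti and Melbourne (2022). Lemma 4.4(i) uses the standard reading of squared visit probabilities as collisions of two walks.

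## 3. Background

A *feedforward graph* has nodes $1,\dots,n$, with $n\ge3$. An edge from $v$ to $u$ requires $v\le u$ and has weight $A_{uv}>0$. The other entries of $\mathbf A$ are zero. We adopt the assumptions of Tjandra et al. (2026):

- **Self-Loops.** Every node has one.
- **Unique Source and Sink.** The incoming weight $I_v=\sum_{z<v}A_{vz}$ is positive for $v>1$. The outgoing weight $O_v=\sum_{u>v}A_{uv}$ is positive for $v<n$.
- **Bounded Weights.** All edge weights, including those of self-loops, lie in $[c,d]$. We put $\kappa=d/c$, call the graph *$\kappa$-constrained*, and rescale the weights to lie in $[1/\kappa,1]$. *Uniform* graphs have $\kappa=1$.

Nodes other than $1$ and $n$ are *interior*. The symbols $\lesssim$, $\gtrsim$, $O$ and $\Theta$ hide absolute constants only.

### 3.1. Mixing Time and Fidelity

Let $\mathbf W$ and $\boldsymbol\Delta$ be the column and row normalisations of $\mathbf A$. The *forward walk* moves from $v$ to $u$ with probability $W_{uv}$. The *backward walk* moves from $u$ to $v$ with probability $\Delta_{uv}$.

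The mixing time $T_{fwd}(G)$ is the least $t$ such that, from every start, the forward walk has reached $n$ by time $t$ with probability greater than $3/4$. We define $T_{bwd}(G)$ likewise, using the backward walk and node $1$. The maximal fidelity of $v$ and the normalised minimax fidelity of $G$ are
$$\phi_v=\sup_{t\ge0}(\boldsymbol\Delta^t)_{nv},\qquad F(G)=n\min_v\phi_v .$$

### 3.2. Reversal and Symmetry

The graph $\tilde G$ is obtained by reversing all edges and keeping their weights. If we keep the node names, its diffusion matrix is $\mathbf W^\top$ and its sink is node $1$. Hence
$$\tilde\phi_v=\sup_{t\ge0}(\mathbf W^t)_{v1},\qquad F(\tilde G)=n\min_v\tilde\phi_v .$$
Thus $\phi_v$ and $\tilde\phi_v$ are the peak probabilities of finding each walk at $v$. Both equal $1$ at nodes $1$ and $n$.

We call $G$ *symmetric* if it is isomorphic to $\tilde G$ as a weighted graph. In that case $T_{fwd}=T_{bwd}$, and the numbers $\tilde\phi_v$ are a permutation of the numbers $\phi_v$.

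## 4. Fidelity and the Route of the Backward Walk

We first collect some estimates for the backward walk. Applying them to $\tilde G$ gives forward versions, in which $I$ and $O$ are exchanged.

**Definition 4.1.** The *route* $Y=(Y_0=n,Y_1,\dots,1)$ lists the distinct nodes visited by the backward walk started at $n$. It is a Markov chain with transitions $P(u,v)=A_{uv}/I_u$ for $v<u$. For each interior node $v$, on the route or not, define its *clock*, its *level*, and a weighted visit probability:
$$V(v)=1+\sum_{u\in Y,\ u>v}\frac1{\kappa I_u},\qquad a(v)=\lfloor\log_2V(v)\rfloor,\qquad \psi_v=\mathbb E\big[2^{-a(v)/2}\,\mathbf 1_{v\in Y}\big].$$

The clock tracks timing noise caused by self-loops. Its increments are at most $1$, so there are at most $L=\lfloor\log_2n\rfloor+1$ levels. The increments at the route's level-$a$ nodes sum to less than $2^a$ if we omit the last one. Hence, for every route and every $a$,
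$$\sum_{v\in Y:\ a(v)=a}\frac1{I_v}\le\kappa2^{a+1}.\tag{1}$$

Call an interior node *sticky* if $A_{vv}>I_v$. Uniform graphs have no sticky nodes.

**Lemma 4.2.** *Every non-sticky interior node has $\phi_v\le3\psi_v$. The sum of $\phi_v$ over sticky nodes is at most $4\sqrt{\kappa n}$.*

*Proof Sketch.* Given the route, the last time spent at $v$ is a shifted sum of independent geometric variables. Its largest point probability is at most the reciprocal of its standard deviation. Appendix A gives the full proof. □

**Definition 4.3.** A *run* is a possibly empty segment $Y_\sigma,\dots,Y_{\tau-1}$ of interior nodes, where $\sigma\le\tau$ are stopping times. We allow conditioning on an event determined by $Y_0,\dots,Y_\sigma$. Let $p^{(j)}(v)$ be the probability that $v$ lies in the run and is not among its first $j$ nodes. The *cost* of the run is $\Gamma=\sum_vp^{(0)}(v)/I_v$.

The next lemma links the two directions, since part (ii) relates the backward walk to *outgoing* weights.

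**Lemma 4.4.** *Every run satisfies the following, with sums over interior nodes:*
$$\text{(i)}\ \ \sum_vp^{(1)}(v)^2\le2\Gamma,\qquad\qquad\text{(ii)}\ \ \sum_v\frac{p^{(2)}(v)^{3/2}}{O_v^{1/2}}\le2\Gamma .$$

*Proof.* Let $f(u,v)$ be the probability that $u,v$ are consecutive nodes of the run. Then $p^{(1)}(v)=\sum_{u>v}f(u,v)$. The Markov property and $A_{uv}\le1$ give $f(u,v)\le p^{(0)}(u)/I_u$. Expanding the square,
$$\sum_vp^{(1)}(v)^2\le2\sum_{v<u\le u'}f(u,v)f(u',v)\le2\sum_u\frac{p^{(0)}(u)}{I_u}\sum_{v,u':\ v<u\le u'}f(u',v).$$
The last inner sum is at most $1$, because the route drops below $u$ only once. This proves (i).

For (ii), the Markov property gives $p^{(2)}(v)\le\sum_{u>v}A_{uv}\,p^{(1)}(u)/I_u$. The weights $A_{uv}/O_v$ sum to $1$ over $u>v$, so Jensen's inequality yields
$$\frac{p^{(2)}(v)^{3/2}}{O_v^{1/2}}\le\sum_{u>v}A_{uv}\Big(\frac{p^{(1)}(u)}{I_u}\Big)^{3/2}.$$
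The sum of this over $v$ is at most $\sum_up^{(1)}(u)\,\big(p^{(1)}(u)/I_u\big)^{1/2}$. By Cauchy–Schwarz and (i), that is at most $\sqrt{2\Gamma}\sqrt\Gamma$. □

By (i) and Cauchy–Schwarz, for any fixed set $R$ of nodes,
$$\mathbb E\,|\text{run}\cap R|\le1+\sqrt{2\Gamma|R|}.\tag{2}$$

**Corollary 4.5.** *We have $\sum_v\psi_v\lesssim L\sqrt{\kappa n}$ and $\sum_{v:\,O_v<1}\psi_v\lesssim\sqrt{\kappa n}$.*

*Proof.* The route's level-$a$ nodes form a run, of cost $\Gamma\le\kappa2^{a+1}$ by (1). By (2), each level contributes $\lesssim\sqrt{\kappa n}$ to the first sum.

By Lemma 4.4(ii) and Hölder's inequality, this run contains on average at most $2+n^{1/3}(2\Gamma)^{2/3}$ nodes with $O_v<1$. It also contains at most $n$ nodes. Put $y=\kappa2^a/n$. After multiplying by $2^{-a/2}$, level $a$ contributes $\lesssim\sqrt{\kappa n}\min\{y^{1/6},y^{-1/2}\}$ to the second sum. These terms decay geometrically on both sides of $y=1$. □

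We also need to know that nodes with large incoming weight are, on average, rarely visited. The following maximal inequality shows this for many starting distributions at once. Their number affects only a small exceptional set.

**Lemma 4.6.** *Let $e_1,\dots,e_m$ be probability distributions on the nodes. Let $g_i(v)$ be the probability that the chain $P$, started from $e_i$, visits $v$, and put $g=\max_ig_i$. Then there is a set $D\subseteq\{2,\dots,n\}$ with*
$$\sum_{v\in D}g(v)\le4m\qquad\text{and}\qquad\sum_{v\notin D}g(v)I_v\le4n .$$

*Proof.* For each node $z$, choose $i(z)$ with $g_{i(z)}(z)=g(z)$. Then
$$g(z)=e_{i(z)}(z)+\sum_{u>z}g_{i(z)}(u)P(u,z).$$
For $u\ge2$, put $\eta(u)=\sum_{z<u}P(u,z)\big(g(u)-g_{i(z)}(u)\big)\ge0$. The identity above gives
$$\sum_{u\ge2}\eta(u)=\sum_{u\ge2}g(u)-\sum_z\big(g(z)-e_{i(z)}(z)\big)\le\sum_ze_{i(z)}(z)\le m .$$
So $D=\{u\ge2:\eta(u)>g(u)/4\}$ satisfies the first claim.

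Next, let $Q(u,z)=\sum_{z'\le z}P(u,z')$. The chain started from $e_{i(z)}$ steps from above $z$ into $\{1,\dots,z\}$ at most once, so
$$\sum_{u>z}g_{i(z)}(u)Q(u,z)\le1 .$$
Multiply each term by $A_{uz}=I_uP(u,z)\le1$ and sum over $z$:
$$\sum_{u\ge2}I_u\sum_{z<u}P(u,z)Q(u,z)\,g_{i(z)}(u)\le n .$$
Since $\sum_zP(u,z)Q(u,z)\ge\frac12$ and $Q\le1$, the inner sum is at least $g(u)/2-\eta(u)$. It is therefore at least $g(u)/4$ for $u\notin D$, and it is non-negative for every $u$. □

## 5. The Fidelity–Reverse-Fidelity Bound

### 5.1. Fidelity is Bounded by the Reciprocal of Reverse Fidelity

The backward clock grows towards the source, and the forward clock grows towards the sink. We show that the overlap of the two walks decays geometrically in the difference between their levels. Because the clocks run in opposite directions, each difference occurs at no more than one pair of levels. This is why no logarithmic factor appears.

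**Theorem 5.1 (Uncertainty Principle).** *There is an absolute constant $C$ such that every $\kappa$-constrained feedforward graph on $n$ nodes, with self-loops and a unique source and sink, satisfies*
$$\sum_{v=1}^n\sqrt{\phi_v\tilde\phi_v}\le C\sqrt{\kappa n}.$$
*Consequently, $F(G)\,F(\tilde G)\le C^2\kappa n$.*

*Proof.* The second claim follows from the first, as each summand is at least $\sqrt{F(G)F(\tilde G)}/n$.

Let $\tilde Y$ be the route of the forward walk started at $1$, independent of $Y$. We write $b(v)$ for its levels and mark its other quantities with tildes.

**Step 1: Removing sticky nodes.** Let $R$ be the set of nodes that are sticky in $G$ or in $\tilde G$. A node that is sticky in $\tilde G$ has $O_v<1$. Lemma 4.2 and Corollary 4.5 therefore give $\sum_R\phi_v\lesssim\sqrt{\kappa n}$, and likewise $\sum_R\tilde\phi_v\lesssim\sqrt{\kappa n}$.

By Cauchy–Schwarz, $R$ contributes $\lesssim\sqrt{\kappa n}$ to our sum. The source and sink contribute $2$. By Lemma 4.2, it remains to prove
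$$\sum_{v\text{ interior}}\sqrt{\psi_v\tilde\psi_v}\lesssim\sqrt{\kappa n}.\tag{3}$$

**Step 2: Freezing the levels on blocks.** Partition the interior nodes into $M\le\lceil n^{1/3}\rceil$ intervals, called *blocks*, of at most $\lceil n^{2/3}\rceil$ nodes each. For a block $B$, put
$$a_B=a(\max B),\quad b_B=b(\min B),\quad\alpha_{B,a}=\mathbb P(a_B=a),\quad\beta_{B,b}=\mathbb P(b_B=b).$$
We omit levels of probability zero.

Let $\sigma_B$ be the first time that $Y$ is at or below $\max B$. The value $a_B$ is known by that time. Conditionally on $a_B=a$, the level-$a$ nodes of $Y\cap B$ therefore form a run starting at $\sigma_B$. Write $\Gamma_{B,a}$ for its cost and $p_{B,a}$ for its function $p^{(2)}$. Define $\tilde\Gamma_{B,b}$ and $\tilde p_{B,b}$ in the same way from $\tilde Y$.

Apply Lemma 4.6 to the laws of $Y_{\sigma_B}$ given $a_B=a$, of which there are at most $ML$. This gives $g$ and $D$. For $v\in B$ we have $p_{B,a}(v)\le g(v)$, and averaging over $a$ gives $\mathbb P(v\in Y)\le g(v)$. Define
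$$\psi^\circ_v=\mathbf 1_{v\notin D}\sum_a\alpha_{B,a}\,2^{-a/2}\,p_{B,a}(v)\qquad(v\in B).$$
Define $\tilde g$, $\tilde D$ and $\tilde\psi^\circ$ likewise.

We have $\psi^\circ_v\le\psi_v$, and $\sum_v(\psi_v-\psi^\circ_v)$ accounts for only three kinds of visits:

- Visits to $D$ contribute at most $4ML$.
- The first two visits to each block contribute at most $2M$ in total.
- The remaining visits are to nodes $v\in B$ with $a(v)=a>a_B$. The route then first attains level $a$ inside $B$. For fixed $a$, all such visits therefore lie in the block where the level-$a$ run begins. Conditioning on that block and applying (1) and (2), they contribute at most $2^{-a/2}\big(1+\sqrt{\kappa2^{a+2}\lceil n^{2/3}\rceil}\big)$.

Hence $\sum_v(\psi_v-\psi_v^\circ)\lesssim L\sqrt\kappa\,n^{1/3}$, and the same holds in the forward direction. Now
$$\sqrt{\psi_v\tilde\psi_v}\le\sqrt{\psi_v^\circ\tilde\psi_v^\circ}+\sqrt{(\psi_v-\psi_v^\circ)\tilde\psi_v}+\sqrt{\psi_v(\tilde\psi_v-\tilde\psi_v^\circ)} .$$
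By Cauchy–Schwarz and Corollary 4.5, the last two terms sum to $\lesssim L\sqrt\kappa\,n^{5/12}\lesssim\sqrt{\kappa n}$. It suffices to bound the sum of the first terms.

**Step 3: Unequal levels overlap little.** Let $U$ be the set of interior nodes outside $D\cup\tilde D$, so that $\psi^\circ\tilde\psi^\circ$ vanishes off $U$. Put
$$\lambda_v=1+g(v)I_v+\tilde g(v)O_v .$$
Lemma 4.6 gives $\sum_U\lambda_v\le9n$.

Fix a block $B$ and levels $a\le b$, and drop these subscripts for the moment. Since $\tilde p(v)\le\lambda_v/O_v$, Hölder's inequality and Lemma 4.4 give
$$\sum_{v\in B\cap U}\frac{p(v)\tilde p(v)}{\lambda_v^{1/3}}\le\sum_{v\in B}\frac{p(v)}{O_v^{1/3}}\,\tilde p(v)^{2/3}\le\Big(\sum_{v\in B}\frac{p(v)^{3/2}}{O_v^{1/2}}\Big)^{2/3}\Big(\sum_{v\in B}\tilde p(v)^2\Big)^{1/3}\le2\,\Gamma^{2/3}\tilde\Gamma^{1/3}.$$
If $a>b$, exchanging the two directions gives the bound $2\,\Gamma^{1/3}\tilde\Gamma^{2/3}$.

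Write $\Gamma_{B,a}=\kappa2^a\gamma_{B,a}$ and $\tilde\Gamma_{B,b}=\kappa2^b\tilde\gamma_{B,b}$. In both cases, the weighted AM–GM inequality gives
$$2^{-(a+b)/2}\sum_{v\in B\cap U}\frac{p_{B,a}(v)\,\tilde p_{B,b}(v)}{\lambda_v^{1/3}}\le2\kappa\,2^{-|a-b|/6}\,(\gamma_{B,a}+\tilde\gamma_{B,b}).\tag{4}$$

**Step 4: The clocks cross once.** Define the random variables
$$\omega_B=\frac1{\kappa2^{a_B}}\sum_{v\in Y\cap B:\ a(v)=a_B}\frac1{I_v},$$
and define $\tilde\omega_B$ likewise. Then $\gamma_{B,a}=\mathbb E[\omega_B\mid a_B=a]$. Multiply (4) by $\alpha_{B,a}\beta_{B,b}$ and sum over $B,a,b$. As the two routes are independent,
$$\sum_{v\in U}\frac{\psi_v^\circ\tilde\psi_v^\circ}{\lambda_v^{1/3}}\le2\kappa\;\mathbb E\sum_B2^{-|a_B-b_B|/6}\,(\omega_B+\tilde\omega_B).$$

Fix both routes. As $B$ moves from source to sink, $a_B$ never increases and $b_B$ never decreases. So, for each integer $r$, all blocks with $a_B-b_B=r$ share one value of $a_B$ and one value of $b_B$. By (1), the sum of $\omega_B$ over these blocks is at most $2$, and so is the sum of $\tilde\omega_B$. Therefore
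$$\sum_{v\in U}\frac{\psi_v^\circ\tilde\psi_v^\circ}{\lambda_v^{1/3}}\le8\kappa\sum_{r\in\mathbb Z}2^{-|r|/6}\lesssim\kappa .$$
Finally, $\lambda_v\ge1$, so Cauchy–Schwarz gives
$$\sum_{v\in U}\sqrt{\psi_v^\circ\tilde\psi_v^\circ}\le\Big(\sum_{U}\frac{\psi_v^\circ\tilde\psi_v^\circ}{\lambda_v^{1/3}}\Big)^{1/2}\Big(\sum_U\lambda_v\Big)^{1/2}\lesssim\sqrt{\kappa n}.$$
This proves (3). □

### 5.2. Tightness of the Tradeoff

Fidelity can be moved from one direction to the other at the rate that Theorem 5.1 permits, over a logarithmic range.

**Theorem 5.2.** *For every $\kappa\ge1$, integer $k\ge1$ and $n\ge\kappa8^k$, there is a $\kappa$-constrained graph $G_k$ on $n$ nodes with*
$$F(G_k)=\Theta\big(\sqrt{\kappa nk}\big)\qquad\text{and}\qquad F(\tilde G_k)=\Theta\big(\sqrt{\kappa n/k}\big).$$

*Proof Sketch.* Split the nodes into $k$ stages of nearly equal size, where stage $j$ consists of layers of width $2^j$. The backward walk meets the widest layers first. Each time the standard deviation of its timing doubles, the layers halve in width, so all stages have fidelity of the same order. The forward walk meets the stages in the opposite order. We give it a shortcut to each stage, at the cost of a factor $k$. Appendix B gives the full proof. □

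## 6. Consequences for Symmetric Graphs

### 6.1. The Optimal Tradeoff with Mixing Time

**Theorem 6.1.** *Let $n\ge3$, $\kappa\ge1$ and $T\ge16$. Among symmetric $\kappa$-constrained graphs on $n$ nodes with $T_{fwd}(G)\le T$, the supremum of $F(G)$ is*
$$\Theta\big(\min\{T,\ \sqrt{\kappa n},\ n\}\big).$$

*Proof.* Symmetry gives $F(G)=F(\tilde G)$, so $F(G)\le C\sqrt{\kappa n}$ by Theorem 5.1. Trivially $F(G)\le n$. Theorem 5.1 of Tjandra et al. (2026) states that $F(G)\le\frac83T_{bwd}(G)$ for every feedforward graph with a unique source and sink, and here $T_{bwd}=T_{fwd}\le T$.

For the lower bound, let $\ell$ be the largest odd integer not exceeding $\min\{T/16,\sqrt{\kappa n},n-2\}$. Let $w=\lfloor(n-2)/\ell\rfloor$, so that $n/(6\ell)\le w\le n/\ell$. Split the interior nodes into $\ell$ layers of size $w$ or $w+1$. As $\ell$ is odd, we can make the sequence of sizes a palindrome.

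Treat the source and sink as two further layers. Join consecutive layers completely with weight $1$, and give self-loops weight $1/\kappa$. This graph is symmetric.

The backward walk reaches any given interior node without using a self-loop with probability at least
$$\frac1{w+1}\Big(1+\frac1{\kappa w}\Big)^{-\ell}\ge\frac{e^{-6}}{2w},$$
because $\ell/(\kappa w)\le6\ell^2/(\kappa n)\le6$. Hence $F(G)\ge e^{-6}\ell/2$.

Until it reaches the sink, the forward walk advances a layer with probability at least $\frac12$ at each step. Its expected absorption time is thus at most $2(\ell+1)\le4\ell$ from any start. Markov's inequality gives $T_{fwd}(G)\le16\ell\le T$. □

Every uniform symmetric graph therefore has $F(G)=O(\sqrt n)$, whereas Theorem 5.2 gives uniform graphs with fidelity of order $\sqrt{n\log n}$.

### 6.2. How Many Nodes are Affected?

The limit applies to almost half of the nodes, and not only to the worst one.

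**Corollary 6.2.** *In a symmetric $\kappa$-constrained graph, for every $\theta>0$, at most $\frac n2(1+C/\theta)$ nodes have $\phi_v\ge\theta\sqrt{\kappa/n}$.*

*Proof.* Let $S$ be this set of nodes, and let $\tilde S$ be the corresponding set for $\tilde\phi$. Symmetry gives $|S|=|\tilde S|$, and Theorem 5.1 gives $|S\cap\tilde S|\le Cn/\theta$. Hence $2|S|\le n+Cn/\theta$. □

*Remark.* The fraction $\frac12$ is optimal. Take $\kappa=1$ and $k=\lfloor\log_8n\rfloor$, and identify the sink of $\tilde G_k$ with the source of $G_k$, keeping one self-loop there. The result is a symmetric graph on $2n-1$ nodes. The $n-2$ interior nodes of $G_k$ keep their fidelities, which are $\gtrsim\sqrt{(\log n)/n}$. The same example shows that the geometric mean in Theorem 5.1 cannot be replaced by the arithmetic mean, even for symmetric graphs.

### 6.3. Symmetric Masks with Non-Symmetric Weights

Attention weights depend on the data, so they need not share the symmetry of their mask. This costs at most a logarithm of the weight ratio.

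**Theorem 6.3.** *If $G$ is $\kappa$-constrained and its underlying unweighted graph is symmetric, then $F(G)\lesssim\sqrt{\kappa n}\,\log2\kappa$.*

*Proof Sketch.* We repeat the proof of Theorem 5.1 with a different weighting for each walk. The geometric decay in (4) then begins $O(\log2\kappa)$ levels later. Appendix C gives the full proof. □

## 7. Conclusion

We proved that feedforward graphs with self-loops, a unique source and sink, and weight ratio $\kappa$ obey the tight bound $F(G)F(\tilde G)=O(\kappa n)$. For symmetric graphs, this determines the tradeoff between fidelity and mixing time up to absolute constants. In the uniform setting, exceeding the line graph's fidelity by an unbounded factor requires a non-symmetric graph, and its reversal then loses that factor.

Three questions remain open:

- **The Sharp Constant.** Our constant is large. We do not know whether the line graph's $\sqrt{n/\pi}$ is asymptotically optimal among uniform symmetric graphs.
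- **Non-Symmetric Weights.** We do not know whether the factor $\log2\kappa$ in Theorem 6.3 is necessary.
- **Layer-Dependent Weights.** As in the framework we build on, one matrix is used at every step. Our theorems do not cover weights that change with depth, and we make no empirical claims about trained models.

## Impact Statement

This work is theoretical. It may inform the design of attentional masks, and we foresee no direct societal risk.

## A. Proof of Lemma 4.2

We use two facts from Bobkov et al. (2022, Theorem 1.1 and Corollary 4.3). Discrete log-concave distributions, which include the geometric ones, are closed under convolution. Moreover, every discrete log-concave variable $Z$ satisfies
$$\max_t\mathbb P(Z=t)\le\frac2{\sqrt{1+4\operatorname{Var}Z}}\le\frac1{\sqrt{\operatorname{Var}Z}}.$$

Let $X_t$ be the backward walk started at $n$, and condition on its route $Y$. The numbers of self-loop steps at the nodes $u\ne1$ of $Y$ are independent geometric variables. Their means are $h_u=A_{uu}/I_u$ and their variances are $h_u(1+h_u)$. The weight constraints give $1/(\kappa I_u)\le h_u\le\kappa$.

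For an interior node $v\in Y$, let $Z$ be the last time at which the walk is at $v$. Then $Z$ is log-concave, with variance at least
$$H(v):=\sum_{u\in Y,\ u\ge v}h_u\ \ge\ V(v)-1 .$$
Whenever the walk is at $v$, it leaves at the next step with probability $1/(1+h_v)$. Hence
$$\mathbb P(X_t=v\mid Y)=(1+h_v)\,\mathbb P(Z=t\mid Y)\le\frac{1+h_v}{\sqrt{H(v)}} .$$

If $v$ is not sticky, then $h_v\le1$, and this probability is at most
$$\min\Big\{1,\frac2{\sqrt{V(v)-1}}\Big\}\le\sqrt{\frac5{V(v)}}\le3\cdot2^{-a(v)/2}.$$
Taking expectations and then the supremum over $t$ gives $\phi_v\le3\psi_v$.

If $v$ is sticky, the probability is at most $2h_v/\sqrt{H(v)}$. The inequality $h/\sqrt H\le2(\sqrt H-\sqrt{H-h})$ makes the sum of these bounds along the route telescope. As $H(v)\le\kappa n$, that sum is at most $4\sqrt{\kappa n}$. The bounds do not depend on $t$, so taking expectations proves the second claim. □

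## B. Proof of Theorem 5.2

**Construction.** Let $m=\lfloor(n-2)/k\rfloor$. Since $8^k/k\ge2\cdot4^k$, we have $\kappa4^k\le m\le n/k$.

For $1\le j<k$, stage $j$ consists of $\ell_j=\lfloor m/2^j\rfloor$ layers of $2^j$ nodes each. The remaining interior nodes form stage $0$, which has $\ell_0$ layers of one node each. Here $m\le\ell_0\le m+k+2^k\le2m$. Thus $2\le\ell_j\le2m/2^j$ for every $j$.

Arrange the source, the stages $0,\dots,k-1$ and the sink in this order, and join consecutive layers completely. For $1\le j<k$, add a *shortcut* from the source to one node $s_j$ in the last layer of stage $j-1$. Let $s_0$ be the first node of stage $0$. Self-loops have weight $1/\kappa$, and all other edges have weight $1$.

**A timing estimate.** Fix $v$ in stage $j$, and put $\rho^2=m/(\kappa4^j)\ge1$. Consider either walk, and a set of its routes through $v$ with total probability $\pi$. Suppose that, given any of these routes, the arrival time at $v$ has variance at most $6\rho^2$ and has its mean in one fixed interval of length $1$.

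By Chebyshev's inequality, with probability at least $3\pi/4$ the walk arrives at $v$ within a fixed window of $O(\rho)$ integer times. Its peak probability at $v$ is therefore $\gtrsim\pi/\rho$.

We check these hypotheses using the geometric variables of Appendix A. In this graph their means $h$ are at most $1$, so their variances are at most $2h$.

**Backward walk.** The route descends one layer at a time until it takes a shortcut, and it is uniform on each layer it reaches. It takes the shortcut at $s_i$ with probability at most $\varepsilon_i=1/\big(2^{i-1}(2^{i-1}+1)\big)$. Since $\sum_{i\ge1}\varepsilon_i\le\frac12+\frac13$, it visits $v$ with probability at least $2^{-j}/6$.

At a node whose next layer has width $w$, we have $h=1/(\kappa w)$, except that at $s_i$ with $i\ge1$ this is reduced by $\varepsilon_i/\kappa$. All routes to $v$ have the same length, so their mean arrival times differ by less than $1$. The variances are at most
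$$2\sum_{i\ge j}\frac{\ell_i}{\kappa2^i}\le\frac{4m}\kappa\sum_{i\ge j}4^{-i}\le6\rho^2 .$$
Hence $\phi_v\gtrsim2^{-j}/\rho=\sqrt{\kappa/m}\ge\sqrt{\kappa k/n}$.

**Forward walk.** The source has $k$ out-neighbours besides itself, namely $s_0,\dots,s_{k-1}$. With probability $2^{-j}/k$, the route moves first to $s_j$ and visits $v$.

The arrival time has the same law on all such routes. We have $h\le1$ at the source, and $h=1/(\kappa2^j)$ at each of the at most $\ell_j$ other nodes before $v$. The variance is therefore at most $2(1+2\rho^2)\le6\rho^2$. Hence $\tilde\phi_v\gtrsim k^{-1}\sqrt{\kappa k/n}$.

We have shown $F(G_k)\gtrsim\sqrt{\kappa nk}$ and $F(\tilde G_k)\gtrsim\sqrt{\kappa n/k}$. By Theorem 5.1, each of these lower bounds implies the matching upper bound in the other direction. □

## C. Proof of Theorem 6.3

Let $\mu$ be a permutation of the nodes that maps the edge set onto its reversal, and put $A'_{uv}=A_{\mu(v)\mu(u)}$. Then $\mathbf A'$ is a $\kappa$-constrained weighting of the same edges. Its forward walk is a relabelled copy of the backward walk of $\mathbf A$.

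Define all backward quantities from $\mathbf A$ and all forward quantities from $\mathbf A'$. Then $\min_v\tilde\phi_v=\min_v\phi_v$, so it suffices to prove $\sum_v(\phi_v\tilde\phi_v)^{1/2}\lesssim\sqrt{\kappa n}\log2\kappa$.

Section 4 applies to each weighting separately, and we have $O_v\le\kappa O'_v$ and $I'_v\le\kappa I_v$. We follow the proof of Theorem 5.1.

**Step 1.** A node that is sticky for the forward walk has $O'_v<1$, and hence $O_v<\kappa$. For such nodes, the Hölder estimate in Corollary 4.5 gains a factor $\kappa^{1/3}$. Using (2) as well, level $a$ contributes
$$\lesssim\sqrt{\kappa n}\,\min\{\kappa^{1/3}y^{1/6},\ 1,\ y^{-1/2}\},\qquad y=\kappa2^a/n,$$
to the sum of $\psi_v$ over these nodes. The sum over $a$ is $\lesssim\sqrt{\kappa n}\log2\kappa$. The same holds with the directions exchanged. Sticky nodes thus contribute $\lesssim\sqrt{\kappa n}\log2\kappa$.

**Step 2.** This step estimates each walk separately and is unchanged.

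**Step 3.** Put $\lambda_v=1+g(v)I_v+\tilde g(v)O'_v$, so that $\sum_U\lambda_v\le9n$ as before. Now $\tilde p(v)\le\kappa\lambda_v/O_v$ and $p(v)\le\kappa\lambda_v/I'_v$. Hence (4) holds with an extra factor $\kappa^{1/3}$.

Cauchy–Schwarz and Lemma 4.4(i) also give $\sum_vp(v)\tilde p(v)\le2(\Gamma\tilde\Gamma)^{1/2}$. So (4) holds with $2^{-|a-b|/6}$ replaced by $\min\{1,\kappa^{1/3}2^{-|a-b|/6}\}$.

**Step 4.** We have $\sum_{r\in\mathbb Z}\min\{1,\kappa^{1/3}2^{-|r|/6}\}\lesssim\log2\kappa$. The same argument therefore gives $\sum_U(\psi^\circ_v\tilde\psi^\circ_v)^{1/2}\lesssim\sqrt{\kappa n\log2\kappa}$. Adding the contributions of Steps 1 and 2 completes the proof. □
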